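# Variance Comparison between Pathwise and Likelihood Ratio Gradient Estimators: An Exact Distribution-Free Criterion, Sharp Constants and Local Volatility

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the variances of the infinitesimal perturbation analysis (IPA) and likelihood ratio (LR) estimators for a location or scale parameter. For every $c>0$, we give a necessary and sufficient condition on a locally Lipschitz payoff for the LR variance to be at least $c$ times the IPA variance under all regular input distributions. For the Delta of vanilla and arithmetic Asian calls, with returns independent of the initial price, we replace the bound of Cui, Liu and Wang [1] by the best possible bound in the same two parameters. We then remove the independence assumption. In smooth local volatility models whose diffusion coefficient is increasing and convex, the Malliavin estimator of these Deltas has at least twice the variance of the IPA estimator. The factor two is sharp, and an explicit weaker bound holds without monotonicity or convexity.

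*Keywords:* Stochastic Gradient, Infinitesimal Perturbation Analysis, Likelihood Ratio, Malliavin Weight, Hardy Inequality, Option Delta

## 1. Introduction

Simulation studies of queues, project networks and financial contracts often require the derivative of an expected performance $\mathbb E[Y(\theta)]$ with respect to an input parameter. Two unbiased estimators are in common use. The IPA, or pathwise, estimator differentiates the simulated output. The LR estimator multiplies the output by the score of the input distribution. When that distribution is not explicit, the score can be replaced by a Malliavin weight [2, 3].

Experience favors IPA whenever it applies [4], and some theory supports this. Cui et al. [5] gave sufficient conditions for IPA to have the smaller variance, together with counterexamples. Xu et al. [6] treated Gaussian inputs with quadratic objectives. The closest work to ours is that of Cui, Liu and Wang [1], who sharpened [5] and obtained two results for scale parameters that hold for every shape of the density. The ratio of the LR variance to the IPA variance exceeds four for a linear payoff. For a call it is at least an explicit number greater than one. They proposed two further problems: to find necessary and sufficient conditions, and to compare IPA with the Malliavin estimator.

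This paper makes three contributions.

1. We solve the first problem in its distribution-free form for location and scale parameters. The ratio is at least $c$ for all regular input laws exactly when a certain Sturm–Liouville equation has a positive solution (Proposition 1). The payoff may be non-convex and may depend on many inputs. One consequence is that no payoff has a guaranteed ratio above four, unless its IPA estimator is constant (Proposition 2).
2. We find the exact infimum of the ratio for a call, given the two parameters used in Proposition 4 of [1] (Proposition 3). It is strictly larger than the bound in [1] whenever that bound is below four.
3. We address the second problem in smooth local volatility models, where returns depend on the initial price and the Delta result of [1] does not apply. For nonnegative convex Lipschitz payoffs of an average price, we compare the two estimators in terms of the slope and curvature of the volatility (Proposition 4).

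Propositions 1 and 2 of [1] allow general parametrizations at the cost of shape conditions on the density. Our results do not contain those two.

Several of our tools are classical. The link between Hardy inequalities and Sturm–Liouville or Riccati equations is developed in [7, 8]; Lemma 1 of [1] is itself a weighted Hardy inequality for the square root of the density. The covariance argument behind Proposition 3 is of Cramér–Rao type, as in [9]. Proposition 4 uses the propagation of convexity by one-dimensional diffusions [10, 11, 12].

Section 2 gives the criterion and its consequences. Section 3 treats option Deltas, and Section 4 concludes. The proofs are in the Appendix.

## 2. General Results

We consider outputs of the form $Y(\theta)=\psi(\omega,\xi+\theta)$, differentiated at $\theta=0$. Here $\xi$ is a real random variable, and $\omega$, with values in a Borel space, collects the remaining inputs. The payoff $\psi$ is measurable, and locally Lipschitz in its second argument $s$. A prime denotes the derivative in $s$.

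A *model* is a law of $(\omega,\xi)$ under which $\xi$ has a locally absolutely continuous conditional density $q(\cdot\mid\omega)$ on $\mathbb R$, and the variables

$$
Y=\psi(\omega,\xi),\qquad I=\psi'(\omega,\xi),\qquad L=-Y\,\frac{q'(\xi\mid\omega)}{q(\xi\mid\omega)}
$$

are square integrable. Then $I$ is the IPA estimator, $L$ is the LR estimator, and they have a common mean $\mu$.

This setting covers scale parameters. For $\phi(g(\theta)Z)$ with $g,Z>0$, take $\xi=\log(g(\theta)Z)$ and $\psi(s)=\phi(e^s)$. Both estimators are then multiplied by $g'(\theta)/g(\theta)$, which leaves their variance ratio unchanged. If several positive inputs are scaled together, let $\xi$ be the logarithm of one of them, and put their ratios and all unscaled inputs into $\omega$.

The *guaranteed ratio* of a payoff is

$$
c^*(\psi)=\inf\left\{\frac{\operatorname{Var}(L)}{\operatorname{Var}(I)}:\ \text{models with }\operatorname{Var}(I)>0\right\}.
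$$

A lower bound on $\operatorname{Var}(L)$ also applies to every estimator $Y\pi$ whose weight $\pi$ has the score as its conditional mean given $(\omega,\xi)$. This follows from Jensen's inequality, as observed for Malliavin weights in [3].

A *nodal interval* is a connected component of $\{s:\psi(\omega,s)\ne0\}$ for some $\omega$. Given $c>0$, we call $\lambda\in\mathbb R$ *$c$-feasible* if the following two conditions hold.

**(F1)** On every nodal interval, the equation

$$
(4\psi^2u')'+\big[(\psi')^2+(c-1)(\psi'-\lambda)^2\big]u=0 \tag{1}
$$

has a strictly positive solution. A solution means that $u$ and $\psi^2u'$ are locally absolutely continuous and (1) holds almost everywhere.

**(F2)** If the zero set of $\psi(\omega,\cdot)$ has positive Lebesgue measure for some $\omega$, then $(c-1)\lambda^2\le0$.

Our main general result determines $c^*(\psi)$ from the payoff alone.

**Proposition 1.** *If $c\ge1$, then $\operatorname{Var}(L)\ge c\operatorname{Var}(I)$ holds in every model if and only if some $\lambda$ is $c$-feasible. If $0<c<1$, it holds in every model if and only if every $\lambda$ is $c$-feasible.*

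*In particular, the IPA variance never exceeds the LR variance if and only if $(4\psi^2u')'+(\psi')^2u=0$ has a positive solution on every nodal interval.*

The proof rests on the following lemma. Its last condition allows feasibility to be checked without solving (1).

**Lemma 1.** *For $c>0$ and $\lambda\in\mathbb R$, the following are equivalent.*

*(a) $\mathbb E[(L-\lambda)^2]\ge c\,\mathbb E[(I-\lambda)^2]$ in every model.*

*(b) $\lambda$ is $c$-feasible.*

*(c) Condition (F2) holds, and on every nodal interval there is a function $h$ of locally bounded variation such that, as measures,*

$$
2\psi\,dh\ \ge\ \big[(h-\psi')^2+(c-1)(\psi'-\lambda)^2\big]\,ds. \tag{2}
$$

The criterion gives exact constants in many cases.

**Proposition 2.**

*(i) Let $1\le\gamma<\infty$. If $|\psi|^{1/\gamma}$ is convex on every nodal interval, then $c^*(\psi)\ge(2-1/\gamma)^2$. Equality holds for $\psi(s)=((e^s-K)^+)^\gamma$ with $K>0$.*

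*(ii) Suppose there is no constant $\lambda$ such that $\psi'(\omega,\cdot)=\lambda$ almost everywhere for all $\omega$. Then $c^*(\psi)\le4$. Equality holds if $\log|\psi|$ is convex on every nodal interval.*

*(iii) If $\psi$ is bounded and non-constant on some nodal interval, then $c^*(\psi)=0$.*

*(iv) Let $\psi(s)=\min\{e^{as},e^{bs}\}$ with $a>b>0$, and let $c\ge1$. Then $c^*(\psi)\ge c$ if and only if $c\le16ab/(a+b)^2$.*

Parts (i) and (ii) place the constants one and four of [1] at the two ends of a single scale. Part (i) with $\gamma=1$ covers basket calls and calls on a discretely monitored maximum. Part (ii) extends the factor four from linear payoffs to the completion time of a project network in which any subset of the durations is scaled, since sums and maxima of log-convex functions are log-convex.

Part (iii) shows that there is no distribution-free guarantee when the estimators are applied directly to a put, a straddle or a call spread. Part (iv) shows that the convexity condition $Y''Y\ge0$ of [1, 5] is not necessary. The payoff $\min\{x^a,x^b\}$ has a concave kink, yet IPA is never worse precisely when $a/b\le7+4\sqrt3$.

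## 3. Delta Estimators for Financial Options

We begin with the setting of Proposition 4 in [1]. Let $Y=(X-K)^+$ with $K>0$ and $X=g(\theta)Z$, where $g(\theta)>0$ and $g'(\theta)\ne0$. With $\theta=S_0$, this covers vanilla and arithmetic Asian calls whenever returns do not depend on the initial price. Put

$$
p=\mathbb P(X>K),\qquad \delta=\mathbb E\Big[\frac{X-K}{K}\,\Big|\,X>K\Big],\qquad r=\frac{\delta}{(1-p)(1+\delta)} .
$$

**Proposition 3.** *Let $Z$ have a locally absolutely continuous density on $(0,\infty)$, with $\mathbb E[Z^2]<\infty$ and $0<p<1$. Then*

$$
\frac{\operatorname{Var}(L)}{\operatorname{Var}(I)}\ \ge\ R(r):=
\begin{cases}
1+4r+2r\big(\sqrt{(1-r)(3-r)}-r\big), & r<3/4,\\[2pt]
4, & r\ge3/4.
\end{cases} \tag{3}
$$

*For every $p\in(0,1)$ and $\delta>0$, the infimum of the ratio over laws with these values of $p$ and $\delta$ equals $R(r)$, even if only smooth densities are allowed.*

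In this notation the bound of [1] is $\min\{4,\,1+r(2+3\delta)/(1+\delta)\}$. It is at most $\min\{4,1+3r\}$, whereas $R(r)\ge\min\{4,1+4r\}$. For $p=1/2$ and $\delta=0.15$, the guarantee rises from about $1.56$ to about $2.65$.

We now let returns depend on the price level. Suppose the discounted price solves

$$
dS_t=\sigma(t,S_t)\,dW_t,\qquad 0\le t\le T.
$$

We make the following regularity assumption.

**(V)** The function $\sigma$ is continuous on $[0,T]\times\mathbb R$. Its $x$-derivatives of all positive orders are continuous and bounded, and $\sigma\sigma_{xx}$ is bounded. Moreover $\sigma(t,S_t)>0$ almost surely, and $\sup_t\mathbb E[\sigma(t,S_t)^{-n}]<\infty$ for every $n$.

For example, (V) holds when $S_0>0$ and $\sigma(t,x)=x\Sigma(t,x)$, where $\Sigma$ is smooth, positive, and independent of $x$ for small and for large $x$.

Let $Y=\phi(A)$, where $A=\sum_{i=1}^m\alpha_iS_{t_i}$, $\alpha_i\ge0$ and $0<t_1<\dots<t_m=T$. The tangent process $J_t=\partial S_t/\partial S_0>0$ solves $dJ_t=\sigma_x(t,S_t)J_t\,dW_t$ with $J_0=1$. Fix a bounded measurable function $a\ge0$ with $\int_0^{t_1}a(t)\,dt=1$, and write $\bar a(t)=\int_t^{t_1}a(u)\,du$. The IPA estimator and the Malliavin estimator of [2] are

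$$
I=\phi'(A)\sum_{i=1}^m\alpha_iJ_{t_i},\qquad M=Y\int_0^{t_1}\frac{a(t)J_t}{\sigma(t,S_t)}\,dW_t .
$$

In the Black–Scholes model with $a=1/t_1$, the estimator $M$ is the usual LR estimator based on the simulated path.

**Proposition 4.** *Assume (V). Let $\phi$ be nonnegative, convex, Lipschitz, and almost surely differentiable at $A$. Let $\kappa,\ell\ge0$ be such that, along the paths of $S$,*

$$
\sigma\sigma_{xx}\ge-\kappa\qquad\text{and}\qquad|\sigma_x|\le\ell .
$$

*If $\phi$ is nondecreasing, the second condition may be weakened to $\sigma_x\ge-\ell$. Then $\mathbb E[M]=\mathbb E[I]$ and*

$$
\mathbb E[M^2]\ge c\,\mathbb E[I^2],\qquad c=2e^{-\kappa T}-4\ell^2\int_0^{t_1}\bar a(t)^2\,dt. \tag{4}
$$

*Hence $\operatorname{Var}(M)\ge c\operatorname{Var}(I)$ whenever $c\ge1$. In particular, if $\sigma$ is nondecreasing and convex in $x$, then $\operatorname{Var}(M)\ge2\operatorname{Var}(I)$ for vanilla and arithmetic Asian calls. The constant $2$ cannot be increased.*

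For calls and nondecreasing $\sigma$, the IPA variance is thus no larger than the Malliavin variance as soon as $\kappa T\le\log2$, whatever the strike. The result also covers puts. In the Black–Scholes model with volatility $\nu$, it gives $\operatorname{Var}(L)\ge\operatorname{Var}(I)$ for all vanilla puts when $\nu^2T\le3/4$.

Some quantitative restriction on $\sigma$ is unavoidable.

**Proposition 5.** *Let $\sigma(x)=2+\cos x$, $S_0=0$, $Y=S_T^+$, $T\ge1$ and $a=\mathbb 1_{[0,1]}$. Then (V) holds, and for a constant $C$ independent of $T$,*

$$
\operatorname{Var}(M)\le CT,\qquad \operatorname{Var}(I)\ge\tfrac12e^{(T-1)/48}-\tfrac14 .
$$

## 4. Conclusion and Future Work

For location and scale parameters, the payoffs for which IPA beats LR under all regular input laws are characterized by one linear differential equation. For calls, the best guarantee in terms of the exercise probability and the mean excess is given by (3). In smooth local volatility models, IPA retains its advantage over the Malliavin estimator under explicit bounds on slope and curvature.

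Two questions remain. We do not know the optimal dependence on $\kappa$ and $\ell$ in (4). Also, Proposition 4 does not compare IPA with the LR estimator built from the density of $A$. That density is rarely available in local volatility models, but the resulting estimator may have a smaller variance than $M$.

## Appendix

We first record some facts used throughout.

*Integration by parts.* In any model and for almost every $\omega$, the functions $\psi q$ and $\psi^2q$ are integrable. Their derivatives, $(I-L)q$ and $(2YI-YL)q$, are also integrable, and so have integral zero. Hence

$$
\mathbb E[L]=\mathbb E[I]=\mu,\qquad \mathbb E[YL]=2\,\mathbb E[YI]. \tag{5}
$$

Put $\Delta_\lambda=\mathbb E[(L-\lambda)^2]-c\,\mathbb E[(I-\lambda)^2]$. Then

$$
\Delta_\lambda=\operatorname{Var}(L)-c\operatorname{Var}(I)+(1-c)(\mu-\lambda)^2. \tag{6}
$$

*Elementary models.* We call a model *elementary* if $\omega$ is fixed and $q=u^2$, where $u$ is Lipschitz with compact support. For such a model, (5) gives

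$$
\Delta_\lambda=\mathcal E(u):=\int\big[4\psi^2(u')^2-Qu^2\big]ds,\qquad Q=(\psi')^2+(c-1)(\psi'-\lambda)^2. \tag{7}
$$

Under finite mixtures, $\mu$ and $\mathbb E[I^2]$ are affine. The quantity $\mathbb E[L^2]$ is convex, because $(q,q')\mapsto(q')^2/q$ is convex.

*Cutoffs.* Fix a smooth nondecreasing function $\rho$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For fixed $\omega$, let

$$
\chi(s)=\rho(|\psi(s)|/\eta)\,\big(1-\rho(|s|/n)\big).
$$

This is a Lipschitz function with compact support in $\{\psi\ne0\}$. It tends to $\mathbb 1_{\{\psi\ne0\}}$ as $\eta\downarrow0$ and $n\to\infty$, and

$$
|\psi\chi'|\le C\big(|\psi'|\,\mathbb 1_{\{0<|\psi|\le2\eta\}}+|\psi|/n\big)\mathbb 1_{\{|s|\le2n\}}. \tag{8}
$$

**Proof of Lemma 1.**

*(a) implies (b).* We use (a) for elementary models only. By (7) and homogeneity, $\mathcal E(u)\ge0$ for all compactly supported Lipschitz $u$.

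Let $N$ be a nodal interval. On $N$, equation (1) is a linear system for $(u,\psi^2u')$ with locally bounded coefficients. Its solutions are $C^1$ and are determined by their Cauchy data.

Suppose a solution $u$ vanishes at two points $s_1<s_2$ of $N$, and let $\tilde u=u\mathbb 1_{[s_1,s_2]}$. Integration by parts gives $\mathcal E(\tilde u)=0$. Since $\mathcal E$ is nonnegative, its bilinear form satisfies

$$
0=\mathcal E(\tilde u,v)=\big[4\psi^2u'v\big]_{s_1}^{s_2}
$$

for every compactly supported Lipschitz $v$. Thus $u'(s_1)=0$, and $u\equiv0$. So a nontrivial solution has at most one zero in $N$.

Take $s_n\in N$ decreasing to $\inf N$. Let $u_n$ be a solution that vanishes at $s_n$ and is positive to its right. Normalize its Cauchy data at a fixed point of $N$ to have unit length. A subsequence converges locally uniformly to a nontrivial solution $u\ge0$. At a zero of $u$ we would also have $u'=0$, which is impossible. This proves (F1).

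For (F2), let $s_0$ be a Lebesgue density point of the zero set of $\psi(\omega,\cdot)$. On $[s_0-\varepsilon,s_0+\varepsilon]$, the bounded function $\psi'$ vanishes outside a set of measure $o(\varepsilon)$. Therefore $\sup|\psi|=o(\varepsilon)$ on this interval. Take $q(s)=\varepsilon^{-1}u((s-s_0)/\varepsilon)^2$, with $u$ fixed and supported in $[-1,1]$. Then $\mathbb E[I^2]\to0$ and $\mathbb E[L^2]\to0$ as $\varepsilon\downarrow0$. Hence $0\le\lim\Delta_\lambda=(1-c)\lambda^2$.

*(b) implies (c).* Given a positive solution $u$, put $h=-2\psi u'/u$. This function is locally absolutely continuous, and (1) gives $2(\psi h)'=Q+h^2$. This is (2) with equality.

*(c) implies (a).* Take any model, and fix $\omega$ such that $Y$, $I$ and $L$ are conditionally square integrable. Regard $L$ as a function of $s$, and write

$$
k=h-\lambda,\qquad m=\psi'-\lambda,\qquad G=\chi\,(L-\lambda)-2\psi\chi' .
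$$

The function $F=\psi\chi^2q$ is absolutely continuous. Its support is compact and meets only finitely many nodal intervals. Also $F'=-\chi(G-\chi m)q$ almost everywhere. Integrating by parts on each nodal interval gives

$$
\int F\,dh=\int k\chi(G-\chi m)\,q\,ds .
$$

Now use $G^2\ge2Gk\chi-k^2\chi^2$ and then (2):

$$
\begin{aligned}
\int G^2q\,ds&\ge2\int F\,dh+\int\chi^2(2km-k^2)\,q\,ds\\
&\ge\int\chi^2\big[(k-m)^2+(c-1)m^2+2km-k^2\big]q\,ds=c\int\chi^2m^2q\,ds .
\end{aligned}
$$

By (8) and dominated convergence, $\psi\chi'\to0$ in $L^2(q\,ds)$ as $\eta\downarrow0$ and $n\to\infty$. Therefore

$$
\int_{\{\psi\ne0\}}(L-\lambda)^2q\,ds\ \ge\ c\int_{\{\psi\ne0\}}(\psi'-\lambda)^2q\,ds .
$$

On $\{\psi=0\}$, both $L$ and $\psi'$ vanish almost everywhere, so (F2) gives the same inequality there. Adding the two and integrating over $\omega$ proves (a). $\square$

**Proof of Proposition 1.** Suppose first that $c\le1$. By (6),

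$$
\operatorname{Var}(L)-c\operatorname{Var}(I)=\min_\lambda\Delta_\lambda ,
$$

so the claim follows from Lemma 1. When $c=1$, feasibility does not depend on $\lambda$.

Now let $c>1$. If $\lambda$ is feasible, then Lemma 1 and (6) give $\operatorname{Var}(L)\ge c\operatorname{Var}(I)$.

Conversely, suppose this inequality holds in every model. We need a single $\lambda$ that works for all models at once. Let $\mathcal C$ be the set of pairs $(\mu,y)$ such that some finite mixture of elementary models has mean $\mu$ and satisfies $\mathbb E[L^2]-c\,\mathbb E[I^2]\le y$. The set $\mathcal C$ is convex. By hypothesis, it is disjoint from the open convex set

$$
\mathcal O=\{(\mu,y):y<-(c-1)\mu^2\}.
$$

Hence a line separates $\mathcal C$ from $\mathcal O$. The line is not vertical, because $\mathcal O$ projects onto the whole $\mu$-axis. Lower it until it is tangent to the boundary of $\mathcal O$, and let $\lambda$ be the abscissa of the point of tangency. Every elementary model then satisfies

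$$
\mathbb E[L^2]-c\,\mathbb E[I^2]\ge(c-1)(\lambda^2-2\lambda\mu),
$$

which says that $\Delta_\lambda\ge0$. The first part of the proof of Lemma 1 now shows that $\lambda$ is feasible. $\square$

**Proof of Proposition 2.**

(i) Put $\beta=2-1/\gamma$. Convexity of $|\psi|^{1/\gamma}$ implies that $\psi'$ has a version of locally bounded variation, with $\psi\,d\psi'\ge(\beta-1)(\psi')^2ds$. Take $h=\beta\psi'$, $\lambda=0$ and $c=\beta^2$. The right side of (2) is $2\beta(\beta-1)(\psi')^2ds$, so (2) holds. Thus $c^*(\psi)\ge\beta^2$.

For the power call, we may take $K=1$. Suppose $c^*(\psi)\ge c>1$. Condition (F2) forces $\lambda=0$, so $4\int\psi^2(u')^2\ge c\int(\psi')^2u^2$ for all $u\in C_c^\infty(0,\infty)$. Replace $u(s)$ by $u(s/\varepsilon)$ and let $\varepsilon\downarrow0$. Since $\psi\sim s^\gamma$ and $\psi'\sim\gamma s^{\gamma-1}$ as $s\downarrow0$, we obtain

$$
4\int_0^\infty s^{2\gamma}(u')^2ds\ \ge\ c\gamma^2\int_0^\infty s^{2\gamma-2}u^2ds .
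$$

In this weighted Hardy inequality, the largest admissible constant on the right is $(2\gamma-1)^2$; see [7]. Hence $c\le\beta^2$.

(ii) For log-convex $|\psi|$, the first argument of (i) with $\beta=2$ gives $c^*(\psi)\ge4$.

For the upper bound, suppose that $\lambda$ is $c$-feasible for some $c>4$. Fix a nodal interval $N$. Changing the signs of $\psi$ and $\lambda$ if necessary, assume $\psi>0$ on $N$. The proof of Lemma 1 provides a locally absolutely continuous function $k=h-\lambda$ such that, with $m=\psi'-\lambda$,

$$
2\psi k'=k^2-2km+cm^2\ \ge\ (1-1/c)\,k^2. \tag{9}
$$

We claim that $k\equiv0$. The reflection $s\mapsto-s$, combined with a change of sign of $k$ and $\lambda$, preserves (9). So it suffices to rule out $k(s_0)>0$ for some $s_0\in N$.

In that case $k>0$ on $[s_0,\sup N)$. Integrating (9) after division by $\psi k^2$ shows that $\tau(s)=\int_{s_0}^sdt/\psi(t)$ is bounded there. The reciprocal of a Lipschitz function is not integrable near a zero, so $\sup N=\infty$. Now $y=ke^{\lambda\tau}/\psi$ is positive, and

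$$
\frac{\psi y'}{y}=\frac{k^2-4km+cm^2}{2k}\ge\frac{1-4/c}{2}\,k,
\qquad\text{so}\qquad
y'\ge\frac{1-4/c}{2}\,e^{-\lambda\tau}y^2 .
$$

Since $\tau$ is bounded, $y$ blows up at a finite value of $s$. This contradiction proves the claim.

By (9), $\psi'=\lambda$ almost everywhere on every nodal interval. By (F2), the same holds on the zero sets. This is the case excluded in (ii).

(iii) Let $N$ be the nodal interval in question, and take $u=\chi\mathbb 1_N$. Let $M_N=\sup_N|\psi|$. By (8),

$$
\int\psi^2(u')^2ds\le C\int_{-2n}^{2n}(\psi')^2\,\mathbb 1_{\{0<|\psi|\le2\eta\}}\,ds+\frac{CM_N^2}{n}.
$$

This tends to zero if $n\to\infty$ and $\eta=\eta_n\downarrow0$ fast enough. On the other hand, $\liminf\int(\psi')^2u^2\ge\int_N(\psi')^2>0$. After normalizing $u$, we obtain elementary models with $\mathbb E[L^2]/\mathbb E[I^2]\to0$. Since $\mu^2\le\mathbb E[L^2]$,

$$
\frac{\operatorname{Var}(L)}{\operatorname{Var}(I)}\le\frac{\mathbb E[L^2]}{\mathbb E[I^2]-\mathbb E[L^2]}\longrightarrow0 .
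$$

(iv) Translating a fixed elementary density to $-\infty$ gives $\Delta_\lambda\to(1-c)\lambda^2$. So only $\lambda=0$ can be feasible when $c>1$, and we may take $\lambda=0$ when $c=1$. Hence $c^*(\psi)\ge c$ if and only if the form (7) with $\lambda=0$ is nonnegative. With $v=\psi u$, this form equals

$$
4\int(v')^2ds+(4-c)\Big(a^2\int_{-\infty}^0v^2ds+b^2\int_0^\infty v^2ds\Big)-4(a-b)\,v(0)^2 .
$$

For $c<4$, the infimum of the integral terms subject to $v(0)=1$ is $2(a+b)\sqrt{4-c}$. The form is therefore nonnegative exactly when $(a+b)\sqrt{4-c}\ge2(a-b)$, that is, when $c\le16ab/(a+b)^2$. This threshold is below $4$, so the case $c\ge4$ follows by monotonicity in $c$. $\square$

**Proof of Proposition 3.** We may take $K=1$ and $\psi(s)=(e^s-1)^+$. If $\mathbb E[L^2]=\infty$, then (3) is trivial, so assume it is finite. Let a subscript $+$ denote conditioning on $\{X>1\}$. On this event $I=1+Y$, and off it $I=L=0$. Put

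$$
V=\operatorname{Var}_+(Y)>0,\qquad B=\delta(1+\delta),\qquad D=(1-p)(1+\delta)^2 ,
$$

so that $r=B/D$. By (5), $\mathbb E_+[L]=1+\delta$ and $\mathbb E_+[YL]=2B+2V$. Hence $\operatorname{Cov}_+(L,Y)=B+2V$. Moreover,

$$
\operatorname{Var}(I)=p(V+D),\qquad \operatorname{Var}(L)=p\big(\operatorname{Var}_+(L)+D\big).
$$

The Cauchy–Schwarz inequality gives

$$
\frac{\operatorname{Var}(L)}{\operatorname{Var}(I)}\ \ge\ H(V):=\frac{(B+2V)^2/V+D}{V+D}. \tag{10}
$$

For any $z\ge0$,

$$
(V+D)\big(H(V)-4+z^2\big)=\frac{(B-zV)^2}{V}+D\,(z^2+2rz+4r-3).
$$

If $r<3/4$, take $z=\sqrt{(1-r)(3-r)}-r>0$, for which the last bracket vanishes. Then the minimum of $H$ is $4-z^2=1+4r+2rz$, attained at $V=B/z$. If $r\ge3/4$, taking $z=0$ gives $H\ge4$, and $H(V)\to4$ as $V\to\infty$. In both cases $\inf_{V>0}H(V)=R(r)$, which proves (3).

For sharpness, fix $p$, $\delta$ and any $V>0$. It suffices to find smooth densities with these values of $p$ and $\delta$ whose variance ratios have upper limit at most $H(V)$. Let $b=2+B/V$ and $a=\delta(b-1)$, and consider the beta prime density

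$$
f(y)\propto y^{a-1}(1+y)^{-a-b},\qquad y>0 .
$$

It has mean $a/(b-1)=\delta$ and variance $B/(b-2)=V$. If $f$ is the conditional density of $Y$, then on $\{X>1\}$ the LR estimator is

$$
L(y)=-y\Big(1+(1+y)\frac{f'(y)}{f(y)}\Big)=1-a+by .
$$

Its conditional mean is $1+\delta$, and its conditional variance is $b^2V=(B+2V)^2/V$. These values give equality in (10).

It remains to regularize $f$ at the origin. Let $f_\eta\propto\rho(y/\eta)^2f(y)$. The corresponding estimator $L_\eta$ satisfies

$$
\rho(y/\eta)L_\eta(y)=\rho(y/\eta)L(y)-2(1+y)(y/\eta)\rho'(y/\eta),
$$

and the right side tends to $L$ in $L^2(f)$ as $\eta\downarrow0$. The first two moments of $f_\eta$ converge to those of $f$. Its mean is at least $\delta$, because $\rho$ is nondecreasing.

Mix $f_\eta$ with a fixed density $u_0^2$, where $u_0\in C_c^\infty(0,\delta)$, choosing the weight so that the mean is exactly $\delta$. This weight tends to zero. By convexity, the upper limit of $\mathbb E_+[L^2]$ is at most its value under $f$. Finally, give this mixture total mass $p$, and give mass $1-p$ to a smooth density with compact support in $\{0<X<1\}$. The resulting densities of $X$ have all the required properties. $\square$

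**Proof of Proposition 4.** Convolution with a smooth, compactly supported probability kernel preserves nonnegativity, convexity, monotonicity and the Lipschitz constant of $\phi$. As the kernel shrinks, the corresponding $I$ and $M$ converge in $L^2$ by dominated convergence. So we may assume that $\phi$ is smooth, with bounded derivatives of all positive orders.

We use the standard regularity of stochastic flows with smooth coefficients [13]. The conditional expectations below are smooth in the space variables, have derivatives of polynomial growth, and solve the backward Kolmogorov equation. The processes $S$ and $J$ have finite moments of all orders. Together with (V), this makes all the stochastic integrals below true martingales.

*Step 1: a lower bound on the second derivative of the value function.* Put $t_0=0$ and $w^{m+1}(T,y,x)=\phi(y)^2/2$. For $k=m,\dots,1$ and $t\in[t_{k-1},t_k]$, define

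$$
w^k(t,y,x)=\mathbb E\big[w^{k+1}(t_k,\,y+\alpha_kS_{t_k},\,S_{t_k})\,\big|\,S_t=x\big].
$$

On this interval, write $w$ and its derivatives for those of $w^k$ evaluated at $(t,\sum_{i<k}\alpha_iS_{t_i},S_t)$. Then $w=\frac12\mathbb E[Y^2\mid\mathcal F_t]$.

Differentiate the equation $w^k_t+\frac12\sigma^2w^k_{xx}=0$ in the space variables and apply Itô's formula. On each interval, $w_{yy}$ and $Jw_{xy}$ are martingales, while

$$
d(J^2w_{xx})=-\sigma\sigma_{xx}\,J^2w_{xx}\,dt+d(\text{martingale}). \tag{11}
$$

Consequently $J^2w_{xx}\exp(\int\sigma\sigma_{xx}\,dt)$ is a martingale. These statements hold from any starting point.

At $t=t_k$, the second space derivatives of $w^k$ are nonnegative combinations of those of $w^{k+1}$. Since $\phi^2$ is convex, backward induction gives $w_{yy},w_{xy},w_{xx}\ge0$. This is the propagation of directional convexity found in [11, 12].

On $[t_{k-1},t_k]$, let $P_k=\sum_{i<k}\alpha_iJ_{t_i}\ge0$ and

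$$
\Gamma_t=P_k^2\,w_{yy}+2P_kJ_t\,w_{xy}+J_t^2\,w_{xx}.
$$

By the chain rule, $\Gamma$ is continuous at the monitoring dates, and

$$
\Gamma_T=\big(\phi'(A)^2+\phi(A)\phi''(A)\big)\Big(\sum_i\alpha_iJ_{t_i}\Big)^2\ge I^2 .
$$

By (11), the drift of $\Gamma$ is $-\sigma\sigma_{xx}J^2w_{xx}\le\kappa J^2w_{xx}\le\kappa\Gamma$. Gronwall's inequality gives $\mathbb E[\Gamma_T]\le e^{\kappa T}\mathbb E[\Gamma_t]$. Since $P_1=0$, we conclude that

$$
\mathbb E[J_t^2w_{xx}]\ge e^{-\kappa T}\,\mathbb E[I^2],\qquad 0\le t\le t_1. \tag{12}
$$

*Step 2: an identity for $\mathbb E[M^2]$.* For $t\le t_1$, put $\pi_t=\int_0^t(aJ/\sigma)\,dW$ and $v(t,x)=\mathbb E[Y\mid S_t=x]$. By the flow property, $J_tv_x(t,S_t)=\mathbb E[I\mid\mathcal F_t]$. The Itô isometry then gives

$$
\mathbb E[M]=\int_0^{t_1}a(t)\,\mathbb E[J_tv_x(t,S_t)]\,dt=\mathbb E[I].
$$

In the same way, $J_tw_x=\mathbb E[YI\mid\mathcal F_t]$ on $[0,t_1]$, and

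$$
dw=\sigma w_x\,dW,\qquad d(Jw_x)=J(\sigma w_{xx}+\sigma_xw_x)\,dW .
$$

Applying Itô's formula to $w\pi^2$ and to $\pi Jw_x$ yields

$$
\mathbb E[M^2]=\int_0^{t_1}\mathbb E\Big[\frac{2a^2J^2w}{\sigma^2}+4a\,\pi Jw_x\Big]dt,
\qquad
\mathbb E[\pi_tJ_tw_x]=\int_0^ta\,\mathbb E\Big[J^2\Big(w_{xx}+\frac{\sigma_x}{\sigma}w_x\Big)\Big]du .
$$

By Fubini's theorem,

$$
\mathbb E[M^2]=4\int_0^{t_1}a\bar a\,\mathbb E[J^2w_{xx}]\,dt+\int_0^{t_1}\mathbb E\Big[\frac{2a^2J^2w}{\sigma^2}+4a\bar a\,\frac{\sigma_x}{\sigma}J^2w_x\Big]dt. \tag{13}
$$

*Step 3: conclusion.* We have $\int_0^{t_1}a\bar a\,dt=1/2$. By (12), the first term of (13) is at least $2e^{-\kappa T}\mathbb E[I^2]$.

For the second term, let $U_t=\mathbb E[I^2\mid\mathcal F_t]^{1/2}$ and $z=aJ\sqrt{2w}/\sigma$. The conditional Cauchy–Schwarz inequality gives $|Jw_x|\le\sqrt{2w}\,U_t$. If $\phi$ is nondecreasing, we also have $Jw_x\ge0$. Under either hypothesis on $\sigma_x$, therefore, $\sigma_xJw_x\ge-\ell\sqrt{2w}\,U_t$. The expression inside the last expectation in (13) is then at least

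$$
z^2-4\bar a\ell U_tz\ \ge\ -4\bar a^2\ell^2U_t^2 .
$$

Since $\mathbb E[U_t^2]=\mathbb E[I^2]$, this proves (4). When $c\ge1$, subtracting the common squared mean gives $\operatorname{Var}(M)\ge c\operatorname{Var}(I)$.

For sharpness, take $\sigma\equiv1$, $S_0=0$, $T=t_1=1$, $a\equiv1$ and $Y=(W_1-K)^+$. Then $\kappa=\ell=0$. With $p=\mathbb P(W_1>K)$, Gaussian integration by parts gives $\mathbb E[M^2]=2p+\mathbb E[Y^2]$, while $\mathbb E[I]=\mathbb E[I^2]=p$. As $K\to\infty$, both $p$ and $\mathbb E[Y^2]/p$ tend to zero. So the variance ratio tends to $2$. $\square$

**Proof of Proposition 5.** Assumption (V) is immediate from $1\le\sigma\le3$. The weight in $M$ does not depend on $T$ and has a finite fourth moment. Also $\mathbb E[S_T^4]\le CT^2$. The Cauchy–Schwarz inequality gives $\mathbb E[M^2]\le CT$.

Replacing $W$ by $-W$ changes the sign of $S$ and leaves $J$ unchanged. Since $S_T$ has a density and $I=J_T\mathbb 1_{\{S_T>0\}}$, it follows that $\mathbb E[I]=1/2$ and $\mathbb E[I^2]=\mathbb E[J_T^2]/2$.

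Define $d\tilde{\mathbb P}=J_T\,d\mathbb P$. By Girsanov's theorem and Jensen's inequality,

$$
\mathbb E[J_T^2]=\tilde{\mathbb E}[J_T]\ge\exp\big(\tilde{\mathbb E}[\log J_T]\big)=\exp\Big(\tfrac12\,\tilde{\mathbb E}\int_0^T\sin^2(S_t)\,dt\Big).
$$

Under $\tilde{\mathbb P}$, the process $S$ has drift $\sigma\sigma_x$. Its generator maps $\sin^2x$ to

$$
\sigma^2(1-2\sin^2x)-2\sigma\sin^2x\cos x\ \ge\ 1-24\sin^2x .
$$

Itô's formula gives $1\ge T-24\,\tilde{\mathbb E}\int_0^T\sin^2(S_t)\,dt$. Hence $\mathbb E[J_T^2]\ge e^{(T-1)/48}$, and the bound on $\operatorname{Var}(I)$ follows. $\square$
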